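# WORST-CASE CONVERGENCE EXPONENTS FOR RANK-TRUNCATED GAUSS–NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A Gauss–Newton method safeguarded only by a truncated singular value decomposition and a line search drives the linearization gain $\psi$ to zero in every norm, provided that the Jacobian is Lipschitz continuous and the rank is chosen suitably. In the $\ell_p$ norm, $\sum_k\psi(x_k)^\pi<\infty$ holds with $\pi=2+|1-2/p|$ for $1<p<\infty$, and with $\pi=4$ for $p=1,\infty$. Examples with five unknowns, six residuals and unbounded iterates show that no choice of ranks gives a smaller exponent, either with backtracking or with exact line search on $[0,1]$.*

## 1 Introduction

The setting is that of SCHABACK [12], with a norm $h$ on $\mathbf R^m$ as the error measure. Euclidean and spectral norms are written $|\cdot|$. Throughout, $f:\mathbf R^n\to\mathbf R^m$ has a Lipschitz continuous Jacobian, and

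$$F(x):=h(f(x)),\quad \varphi(x,s):=h(f(x)+\nabla f(x)s),\quad \psi(x):=F(x)-\min_{|s|\le1}\varphi(x,s). \tag{1}$$

The **linearization gain** $\psi$ vanishes exactly at the stationary points, and $0\le\psi\le F$. There are constants $K,L>0$ with

$$|F(x+s)-\varphi(x,s)|\le K|s|^2,\qquad h(y)\le L|y|. \tag{2}$$

In [12], algorithms are compared by the exponents $\pi$ for which

$$\sum_k\psi(x_k)^\pi<\infty. \tag{3}$$

Trust-region and Levenberg–Marquardt methods achieve $\pi=2$ in every norm. Projection onto leading singular subspaces of the Jacobian is admitted there too, but only as an addition to a method that already has a bound on its steps. Without such a bound, the Gauss–Newton method with line search can fail (POWELL [11], BYRD, MARAZZI and NOCEDAL [2], MASCARENHAS [10]).

We ask whether projection can serve as the only safeguard, and what this does to the exponent. It can, at a price that depends on the norm. If $h$ is smooth of power type $\beta$ and convex of power type $q$, a computable choice of the rank gives

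$$\pi=2+2\left(\frac1\beta-\frac1q\right).$$

For $\ell_p$ norms with $n\ge5$, $m\ge6$, we prove that no rank strategy does better with either of the two line searches of section 2. The truncation threshold proposed in [12] has, in the same sense, the exact exponent $4-2/q$, which is 3 for least squares.

Pseudoinverse steps and rank decisions go back to BEN-ISRAEL [1], GILL and MURRAY [7], and DEUFLHARD and APOSTOLESCU [5]. IPSEN, KELLEY and POPE [8] give a local analysis of rank-deficient least squares problems. The later complexity theory, by CARTIS, GOULD and TOINT [4], DRUSVYATSKIY and PAQUETTE [6], and YUDIN and GASNIKOV [14], rests on trust regions or regularization. We know of no earlier worst-case analysis of truncation alone. Building slow examples by interpolating prescribed iterates is an idea of [3], and the use of Whitney's extension theorem to control line searches comes from [10].

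## 2 Projection Methods

Let $\psi(x)>0$. We write $J=\nabla f(x)$ and drop the argument $x$ where convenient. Let $\sigma_1\ge\dots\ge\sigma_R>0$ be the nonzero singular values of $J$, with left singular vectors $a_1,\dots,a_R$. Let $V_r$ be the span of the first $r$ right singular vectors, and $V_0=\{0\}$. Denote by $s_r$ any minimizer of $\varphi(x,\cdot)$ on $V_r$, and put $\Delta_r:=F-\varphi(x,s_r)$. Then

$$0=\Delta_0\le\Delta_1\le\dots\le\Delta_R,\qquad \Delta_R\ge\psi .$$

A **projection method** picks a rank $r\in\{1,\dots,R\}$ and moves to $x^+=x+ts_r$. It stops if $\psi=0$. The stepsize comes from one of two line searches:

1. **Backtracking.** With fixed $\gamma,\nu\in(0,1)$, $t$ is the first of $1,\nu,\nu^2,\dots$ that passes the test of [12],
$$F(x)-F(x+ts_r)\ge\gamma\,\bigl(F(x)-\varphi(x,ts_r)\bigr). \tag{4}$$
2. **Exact search.** $t$ minimizes $F(x+ts_r)$ on $[0,1]$.

The lower bounds will allow arbitrary ranks. The upper bounds concern two rules:

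- The **threshold rule** keeps the singular values larger than $\kappa\psi(x)$, for a fixed $\kappa\in(0,1/(2L)]$. This is the choice suggested in section 5 of [12].
- The **best rank rule** maximizes
$$Q_r:=\min\bigl(\Delta_r,\ \Delta_r^2/|s_r|^2\bigr), \tag{5}$$
where $Q_r:=0$ if $\Delta_r=0$. It needs up to $R$ linear subproblems, but no further evaluation of $f$.

Let $1\le\beta\le2\le q\le\infty$. We say that $h$ has **type** $(\beta,q)$ if, for some $C$,

$$h(y+z)+h(y-z)\le2+C|z|^\beta\qquad\text{for } h(y)=1, \tag{6}$$

$$|y-z|\le C\,\Bigl(1-h\bigl(\tfrac{y+z}2\bigr)\Bigr)^{1/q}\qquad\text{for } h(y),h(z)\le1. \tag{7}$$

For $q=\infty$ the right side of (7) is read as $C$. These are the usual power bounds on the moduli of smoothness and convexity. We put

$$\theta:=\frac1\beta-\frac1q\in[0,1]. \tag{8}$$

Every norm has type $(1,\infty)$, and we use this type for $\ell_1$ and $\ell_\infty$. For $1<p<\infty$, the $\ell_p$ norm has type $(\min(p,2),\max(p,2))$; see [9, section 1.e]. In that case $2\theta=|1-2/p|$.

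## 3 Basic Lemmas

In this section $h$ has type $(\beta,q)$, and $c,C>0$ denote constants depending only on $h$.

**Lemma 3.1** *If $\Delta_r>0$, both line searches give*

$$F(x)-F(x^+)\ge\gamma\min\bigl(1,\nu(1-\gamma)/K\bigr)\,Q_r. \tag{9}$$

**Proof:** By convexity, $F-\varphi(x,ts_r)\ge t\Delta_r$ on $[0,1]$. By (2), the test (4) is therefore passed whenever $Kt|s_r|^2\le(1-\gamma)\Delta_r$. So backtracking ends with $t\ge\min\bigl(1,\nu(1-\gamma)\Delta_r/(K|s_r|^2)\bigr)$ and decreases $F$ by at least $\gamma t\Delta_r$. The exact search does at least as well. ■

Convexity of the norm bounds the length of the step.

**Lemma 3.2** *If $\Delta_r>0$, then*

$$\frac{\Delta_r}{|s_r|}\ge c\,\sigma_r\left(\frac{\Delta_r}F\right)^{1-1/q}. \tag{10}$$

**Proof:** The vectors $f/F$ and $(f+Js_r)/F$ lie in the unit ball of $h$. Their midpoint has norm at least $1-\Delta_r/F$, because $s_r$ is optimal on $V_r$. Hence (7) gives $\sigma_r|s_r|\le|Js_r|\le CF(\Delta_r/F)^{1/q}$. ■

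Smoothness of the norm provides a rank for which the factor $\sigma_r$ does no harm.

**Lemma 3.3** *There is a rank $r$ with*

$$\Delta_r\ge\frac\psi2,\qquad \frac{\Delta_r}{|s_r|}\ge\frac c{\sqrt n}\,\psi\left(\frac\psi F\right)^\theta. \tag{11}$$

**Proof:** Let $j$ be the largest index with $\Delta_j<\psi/2$, and put $y=f+Js_j$. Then $j<R$ and $y\ne0$. By optimality of $s_j$, some subgradient $\lambda$ of $h$ at $y$ is orthogonal to $a_1,\dots,a_j$. Thus $\lambda^Tf=\lambda^Ty=F-\Delta_j$. For $|s|\le1$ we get

$$\varphi(x,s)\ge\lambda^T(f+Js)\ge F-\Delta_j-|J^T\lambda|,$$

and so $|J^T\lambda|\ge\psi/2$. Since $|J^T\lambda|^2=\sum_{i>j}\sigma_i^2(\lambda^Ta_i)^2$, there is an $r>j$ with

$$\sigma_r\,|\lambda^Ta_r|\ge\psi/(2\sqrt n).$$

This $r$ has $\Delta_r\ge\psi/2$.

Put $w=\Delta_r/F$ and $\bar y=y/h(y)$. The line $y+\mathbf Ra_r$ lies in $f+JV_r$, and $h(y)\le F$. Therefore $h\ge1-w$ on $\bar y+\mathbf Ra_r$. On the other hand, (6) and $h(\bar y-z)\ge1-\lambda^Tz$ give

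$$h(\bar y+z)\le1+\lambda^Tz+C|z|^\beta .$$

Taking $z=\pm w^{1/\beta}a_r$, we obtain $|\lambda^Ta_r|\le(1+C)\,w^{1-1/\beta}$. Now (10) yields

$$\frac{\Delta_r}{|s_r|}\ge c\,\sigma_r\,w^{1-1/\beta}\,w^\theta\ge\frac{c'}{\sqrt n}\,\psi\,w^\theta,$$

and $w\ge\psi/(2F)$. ■

## 4 Global convergence

The next two theorems assume nothing about the rank of the Jacobian or about gaps between its singular values.

**Theorem 4.1** *Let $h$ have type $(\beta,q)$. With the best rank rule and either line search,*

$$F(x)-F(x^+)\ge\frac cn\min\left(\psi,\ \psi^2\Bigl(\frac\psi F\Bigr)^{2\theta}\right), \tag{12}$$

*where $c>0$ depends only on $h,K,\gamma,\nu$. For every starting point, (3) holds with $\pi=2+2\theta$, and at most $O(\epsilon^{-2-2\theta})$ iterates have $\psi(x_k)\ge\epsilon$.*

**Proof:** Lemmas 3.1 and 3.3 give (12). Since $\psi\le F\le F(x_0)$ along the iteration, the right side of (12) is at least a fixed multiple of $\psi^{2+2\theta}$. Sum over $k$ and use $F\ge0$. ■

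**Theorem 4.2** *Let $h$ have type $(\beta,q)$. With the threshold rule and either line search, (3) holds with $\pi=4-2/q$.*

**Proof:** Projecting a vector $s$ with $|s|\le1$ onto $V_r$ changes $Js$ by at most $\kappa\psi$. Hence $\Delta_r\ge\psi-L\kappa\psi\ge\psi/2$, as in Lemma 4.1 of [12], and in particular $r\ge1$. Since $\sigma_r>\kappa\psi$, (10) gives $\Delta_r/|s_r|\ge c\kappa\psi(\psi/F)^{1-1/q}$. Conclude as before. ■

## 5 A family of linear problems

For the lower bounds let $h$ be the $\ell_p$ norm on $\mathbf R^6$, with the type $(\beta,q)$ fixed in section 2. Put

$$b=(1,1,0,0,0,0),\quad e=(1,-1,0,0,0,0)/\sqrt2\qquad\text{if } p\ge2,$$

$$b=(1,1,1,1,1,0),\quad e=(0,0,0,0,0,1)\qquad\text{if } p<2.$$

Let $W$ be the four-dimensional orthogonal complement of $b$ and $e$. For $\epsilon>0$ define

$$\alpha:=\epsilon^{1/\beta},\qquad \ell:=\epsilon^{1/q},$$

so that $\epsilon\le\alpha\le\sqrt\epsilon\le\ell\le1$.

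Starting from $b$, the norm grows by about $\epsilon$ within the distance $\alpha$ in the direction $e$. In $W$ one can move a distance of order $\ell$ at no greater cost. We shall use Jacobians whose singular values hide this difference. A short step along $e$ then keeps $\psi$ large, while the Gauss–Newton step is dominated by a long component in $W$.

We use small parameters $\xi_0,\delta,\epsilon$, chosen in this order, with $\sqrt\epsilon\le\delta\le\xi_0$. Until further notice, $c$, $C$ and the constants in $O(\cdot)$ depend only on $p$. A residual is called **admissible** if it has the form

$$y=\rho b+\alpha ue+\ell v,\qquad 1\le\rho\le2,\quad \delta/2\le u\le2\delta,\quad v\in W,\quad |v|\le\delta. \tag{13}$$

**Lemma 5.1** *The norm is differentiable at every admissible $y$. Its gradient $\lambda$, with component $\lambda_W$ in $W$, satisfies*

$$|\lambda^Te|\le C\epsilon/\alpha,\qquad |\lambda_W|\le C\delta\epsilon/\ell, \tag{14}$$

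$$\lambda^Tb=h(b)+O(\epsilon),\qquad h(y)=\rho h(b)+O(\epsilon). \tag{15}$$

*Moreover,*

$$h(y)-h(y-\alpha ue)\ge c\,\delta^2\epsilon. \tag{16}$$

**Proof:** For $1<p<\infty$ we have $\lambda_i=\operatorname{sgn}(y_i)\,(|y_i|/h(y))^{p-1}$.

- If $2\le p<\infty$, then $|\lambda^Te|\le C\alpha$ and $|\lambda_W|\le C(\ell\delta)^{p-1}$. Removing $\alpha ue$ lowers $h^p$ by at least $c(\alpha u)^2$.
- If $1<p<2$, then $|\lambda^Te|\le C\alpha^{p-1}$ and $|\lambda_W|\le C\ell\delta$. Removing $\alpha ue$ lowers $h^p$ by $(\alpha u)^p$.
- If $p=\infty$, then $\lambda=(1,0,\dots,0)$. If $p=1$, then $\lambda=(1,\dots,1)$. In both cases $\lambda_W=0$ and $\alpha=\epsilon$, and removing $\alpha ue$ lowers $h$ by at least $\alpha u/\sqrt2$.

This proves (14) and (16). The vector $h(b)\,b/|b|^2$ is a subgradient at $b$, so $h(y)\ge\rho h(b)$. By (14), $h(y)=\lambda^Ty=\rho\lambda^Tb+O(\epsilon)$, and $\lambda^Tb\le h(b)$. Together these give (15). ■

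**Lemma 5.2** *There are bases $g_1,\dots,g_4$ and $d_1,\dots,d_4$ of $W$, with $g_i^Td_i>0$ and $g_i^Td_j=0$ for $i\ne j$, that have the following property. Let*

$$g=g_i+\xi g_j,\qquad i\ne j,\quad|\xi|\le\xi_0,\qquad N:=b+(\epsilon/\ell)\,g .$$

*On each hyperplane $N^Tz=\mathrm{const}>0$, the norm has a unique minimizer. It is a positive multiple of $b+\ell d_\epsilon(g)$, where $d_\epsilon(g)\in W$ is continuous in $\xi$ and*

$$d_\epsilon(g)=d(g)+O(\sqrt\epsilon),\qquad d(g)=d_i+O(\xi_0),\qquad d(g)\in\operatorname{span}(d_i,d_j). \tag{17}$$

**Proof:** We use the equality case of Hölder's inequality.

For $2\le p\le\infty$, let $g_i=d_i$ be the columns of a $4\times4$ Hadamard matrix. The minimizer is proportional to the vector with entries $\operatorname{sgn}(N_l)|N_l|^a$, where $a=1/(p-1)$. It is unique also for $p=\infty$, since no entry of $N$ vanishes. The entries of $g$ are $\pm(1\pm\xi)$, and so

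$$d_\epsilon(g)=d(g)=\frac{(1+\xi)^a+(1-\xi)^a}2\,g_i+\frac{(1+\xi)^a-(1-\xi)^a}2\,g_j .$$

For $1<p<2$, let the $g_i$ be orthonormal, and put $d_i=ag_i$ and $d(g)=ag$. The same formula for the minimizer gives a multiple of $b+a\sqrt\epsilon\,g+O(\epsilon)$ with last entry zero. Division by the mean of the first five entries gives the claim.

For $p=1$, write $\mathbf e_l$ for the coordinate vectors and take $g_i=\mathbf e_i-\mathbf e_5$, $d_i=5\mathbf e_i-b$. The entry of $N$ with largest modulus is the $i$-th, and it is unique. So the minimizer is a multiple of $5\mathbf e_i=b+d_i$, and $d_\epsilon(g)=d(g)=d_i$. ■

Identify the parameter space $\mathbf R^5$ isometrically with $\mathbf R\times W$, and write $s=(s',s'')$. We treat two cases at once. They differ in the length scale $\Lambda\ge1$ of the Gauss–Newton step:

- **Case A** (arbitrary ranks): $\Lambda:=\ell/\alpha=\epsilon^{-\theta}$.
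- **Case B** (threshold rule, $1<p<\infty$): $\Lambda:=\ell/(C_0\epsilon)$, with a constant $C_0$ depending only on $p$.

In both cases put

$$\eta:=\epsilon/\Lambda,\qquad J^0s:=\alpha s'e+(\ell/\Lambda)s''.$$

**Lemma 5.3** *For admissible $y$ and for $g$ as in Lemma 5.2, there is a $6\times5$ matrix $J$, continuous in $\xi$, with*

$$Js=J^0s-\eta\,\frac{g^Ts''}{|b|^2}\,b+O(\delta\eta|s|)\qquad\text{for all } s. \tag{18}$$

*The function $h(y+Js)$ has a unique minimizer $s$, and*

$$s'=O(\delta),\qquad s''=\Lambda\bigl(\rho\,d(g)+O(\delta)\bigr). \tag{19}$$

*At a point where $f=y$ and $\nabla f=J$, we have $c\delta^2\epsilon\le\psi\le C\epsilon$. In case A, every rank $r=1,\dots,5$ gives $s_r=s$. In case B, the threshold rule selects $r=5$.*

**Proof:** Let $\hat J$ be given by (18) without the error term. It is injective, and its range is $N^\perp$. By Lemma 5.2, the best residual is $\rho^*(b+\ell d_\epsilon(g))$, where

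$$\rho^*=\frac{\rho|b|^2+\epsilon\,g^Tv}{|b|^2+\epsilon\,g^Td_\epsilon(g)}=\rho+O(\epsilon).$$

Comparing components, we find the unique step

$$\hat s=\bigl(-u,\ \Lambda(\rho^*d_\epsilon(g)-v)\bigr),$$

which satisfies (19). The best residual has norm at least $\rho^*h(b)$. By (15), the full gain, and hence $\psi$, is at most $C\epsilon$, with $C$ independent of $\Lambda$. The step $(-u,0)$ and (16) give the lower bound on $\psi$.

In case B take $J=\hat J$. Its singular values are at least $\min(\alpha,C_0\epsilon)$. This exceeds $\kappa\psi$ if $C_0>C/(2L)$ and $\epsilon$ is small, because $\beta>1$.

In case A put $\zeta=(\epsilon/\ell)^2$. Here $\hat J^T\hat J=\alpha^2(I+O(\zeta))$. Define

$$G_1=\alpha(\hat J^T\hat J)^{-1/2},\qquad \bar s=G_1^{-1}\hat s,\qquad G=G_1\Bigl(I+\zeta\,\frac{\bar s\bar s^T}{|\bar s|^2}\Bigr),\qquad J=\hat JG .$$

The singular values of $J$ are $\alpha(1+\zeta),\alpha,\alpha,\alpha,\alpha$, and its first right singular vector is parallel to $\bar s$. The unique minimizer is $s=G^{-1}\hat s=\bar s/(1+\zeta)$. It lies in $V_1$, so every rank produces it.

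Since $G=I+O(\zeta)$, we have

$$|J-\hat J|\le C\alpha\zeta=C\eta\,\frac\epsilon\ell\le C\delta\eta,\qquad |s-\hat s|\le C\Lambda\zeta=C\,\frac\epsilon\alpha\,\frac\epsilon\ell\le C\delta .$$

Thus (18) and (19) hold. The bounds on $\psi$ persist, because the range is unchanged and $|G^{-1}(-u,0)|\le1$. ■

For any vector $s$ with $s'=O(\delta)$ and $s''=O(\Lambda)$, (14) and (18) give

$$\lambda^TJ^0s=O(\delta\epsilon),\qquad \lambda^TJs=-\eta\,\frac{\lambda^Tb}{|b|^2}\,g^Ts''+O(\delta\epsilon). \tag{20}$$

## 6 Lower bounds

We need two facts from STEIN [13, Chapter VI, Theorems 4 and 2]. Let $X\subset\mathbf R^n$ be closed.

1. Suppose that data $y_x,J_x$ on $X$ are bounded by $M$ and satisfy
$$|J_z-J_x|\le M|z-x|,\qquad |y_z-y_x-J_x(z-x)|\le M|z-x|^2 .$$
Then they are the values and Jacobians of a map $\tilde f$ for which $|\tilde f|$, $|\nabla\tilde f|$ and the Lipschitz constant of $\nabla\tilde f$ are at most $CM$.
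2. There is a function $D$, comparable to $\operatorname{dist}(\cdot,X)$ and smooth off $X$, whose derivatives of order $l$ are $O(\operatorname{dist}(\cdot,X)^{1-l})$.

The constants do not depend on $X$. For the discrete sets used below, $\omega:=D^2/(1+D^2)$ therefore has a bounded Lipschitz gradient. It vanishes together with its gradient on $X$, and $\omega\ge c\min(1,\operatorname{dist}(\cdot,X)^2)$.

**Theorem 6.1** *Let $1\le p\le\infty$ and $\nu\in(0,1)$. There are constants $c_*,C_*>0$, depending only on $p$ and $\nu$, with the following property. For every positive sequence with*

$$\epsilon_j/2\le\epsilon_{j+1}\le\epsilon_j,\qquad \sum_j\epsilon_j\le c_*,$$

*there are $f:\mathbf R^5\to\mathbf R^6$ and $x_0$ such that, in the $\ell_p$ norm:*

1. *$|f|$, $|\nabla f|$ and the Lipschitz constant of $\nabla f$ are at most $C_*$.*
2. *All projection methods started at $x_0$ produce the same iterates, whatever ranks they choose, for both line searches and every $\gamma$.*
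3. *The iterates form consecutive stages. Stage $j$ has at least $c_*\epsilon_j^{-1-2\theta}$ points, and $c_*\epsilon_j\le\psi\le C_*\epsilon_j$ at each of them.*

*If only the threshold rule is admitted in 2, the statement holds with $1-1/q$ in place of $\theta$.*

**Proof:** We use case A for the first assertion and case B for the second. For $p=1,\infty$ the first assertion contains the second, since then $\theta=1-1/q$.

*Step 1: The iterates.* Stage $j$ uses $\epsilon=\epsilon_j$ and the corresponding $\alpha,\ell,\Lambda,\eta,J^0$. Let $t$ be the largest power of $\nu$ not exceeding $\epsilon/\Lambda^2$. Then

$$\nu\eta\le t\Lambda\le\eta,\qquad \nu\eta^2\le\epsilon t\le\eta^2. \tag{21}$$

The stage begins with $3\lfloor c_0\delta/t\rfloor$ *short* steps. They have stepsize $t_k=t$ and carry the labels $1,2,3,1,2,3,\dots$. The stage ends with one *long* step, which has $t_k=1$ and the label 4. Write $i_k$ for the label of step $k$. Any three consecutive labels are distinct.

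To each iterate $x_k$ we attach an admissible residual $y_k$, with coordinates $\rho_k,u_k,v_k$ and gradient $\lambda_k$, and a vector $g^k$. Lemma 5.3 then supplies a matrix $J_k$ and a step, which we now denote by $s_k$. Start with $x_0=0$, $\rho_0=2$, $g^0=g_1$, and put

$$x_{k+1}=x_k+t_ks_k,\qquad \rho_{k+1}=\rho_k-C_1\epsilon t_k. \tag{22}$$

The constant $C_1$ is fixed in Step 2. Every stage starts with $u=\delta$ and $v=0$. A short step adds $ts_k'$ to $u$ and $ts_k''/\Lambda$ to $v$, so that

$$y_{k+1}=y_k+tJ^0s_k-C_1\epsilon t\,b. \tag{23}$$

By (19), the bounds on $u$ and $v$ in (13) hold throughout if $c_0=c_0(p)$ is small. A stage lowers $\rho$ by at most $2C_1\epsilon_j$. So $\rho_k\ge1$ if $c_*\le1/(2C_1)$.

It remains to choose $g^{k+1}=g_{i_{k+1}}+\xi g_{i_k}$. We want

$$\lambda_{k+1}^TJ_{k+1}s_k=0. \tag{24}$$

By (17), $d(g^k)$ lies in the span of $d_{i_k}$ and $d_{i_{k-1}}$, and $d(g^0)=d_1$. Hence $d(g^k)$ is orthogonal to $g_{i_{k+1}}$, and $g_{i_k}^Td(g^k)\ge c$. The values of $\epsilon$ and $\Lambda$ in consecutive stages differ by factors of at most 2. So (19) and (20) apply also across a long step, and they give

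$$\lambda_{k+1}^TJ_{k+1}s_k=-\epsilon\,\bigl(m_k\xi+O(\delta)\bigr),$$

where $m_k\ge c$ does not depend on $\xi$. The left side is continuous in $\xi$. If $\delta$ is small compared with $\xi_0$, it changes sign on $[-\xi_0,\xi_0]$, and we take a zero.

*Step 2: The decrease.* Put $F_k=h(y_k)$. For a short step, convexity gives

$$\lambda_{k+1}^T(y_k-y_{k+1})\le F_k-F_{k+1}\le\lambda_k^T(y_k-y_{k+1}).$$

With (15), (20) and (23), this yields

$$F_k-F_{k+1}=\epsilon t_k\bigl(C_1h(b)+O(1)\bigr).$$

For a long step the same follows from (15) and (22). The predicted gain satisfies

$$F_k-h(y_k+t_kJ_ks_k)\le-t_k\lambda_k^TJ_ks_k\le C\epsilon t_k$$

by (20). We can therefore fix $C_1=C_1(p)$ so that

$$\max\bigl(\epsilon t_k,\ F_k-h(y_k+t_kJ_ks_k)\bigr)\le F_k-F_{k+1}\le C\epsilon t_k. \tag{25}$$

*Step 3: Position of the search lines.* Put $\tau_k=t_k\rho_k\Lambda$. By (17) and (19),

$$x_{k+1}-x_k=\tau_k\bigl((0,d_{i_k})+O(\xi_0)\bigr). \tag{26}$$

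Let $\mu_i(x)$ be the coefficient of $d_i$ in $x''$, and put $\mu=\mu_1+\dots+\mu_4$. For small $\xi_0$, each step raises $\mu$ by at least $\tau_k/2$. Hence

$$c\sum_{k\le j<l}\tau_j\le|x_l-x_k|\le C\sum_{k\le j<l}\tau_j. \tag{27}$$

Long steps have $\tau_k\ge1$, so $X=\{x_k\}$ is closed and discrete.

Let $x=x_k+t's_k$ with $0\le t'\le1$, and let $z$ be the nearer of $x_k$ and $x_{k+1}$. We claim that

$$\operatorname{dist}(x,X)\ge c\,|x-z|. \tag{28}$$

For $t'\le t_k$ this follows from the monotonicity of $\mu$. Now let $t'>t_k$. Then step $k$ is short and $z=x_{k+1}$. Monotonicity of $\mu$ still deals with the points $x_l$, $l\le k+1$.

For $l\ge k+2$, put $i=i_k$ and consider the steps $k+1,\dots,l-1$. The first of them does not have label $i$. Each one with label $i$ is preceded by a step with another label and at least the same weight $\tau$. So label $i$ carries at most half of the total weight, and (26) gives

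$$(\mu-\mu_i)(x_l-x_{k+1})\ge c\,|x_l-x_{k+1}|,\qquad |(\mu-\mu_i)(s_k)|\le C\xi_0|s_k| .$$

For small $\xi_0$, the lines spanned by $x_l-x_{k+1}$ and $s_k$ thus meet at an angle bounded away from zero. This proves (28).

*Step 4: The function.* From now on $\xi_0$ and $\delta$ are fixed, and constants may also depend on $\nu$. The data $y_k,J_k$ are bounded. Points from different stages are at least $c$ apart by (27), so they satisfy the hypotheses of the extension theorem.

Within one stage, (18), (21), (23) and (27) give

$$|J_k-J^0|\le C\eta,\qquad |x_l-x_k|\ge c\eta|l-k|,\qquad |y_l-y_k-J^0(x_l-x_k)|\le C\eta^2|l-k| .$$

So the hypotheses hold there as well. Let $\tilde f$ be the extension, and define

$$f:=\tilde f+C_2\,\omega\,b$$

with a large constant $C_2$. Then $f(x_k)=y_k$ and $\nabla f(x_k)=J_k$, and assertion 1 holds.

*Step 5: The line searches.* Let $x$ and $z=x_l$, $l\in\{k,k+1\}$, be as in (28), and put $\varrho=|x-z|$. We use $F(x)\ge\lambda_l^Tf(x)$ and $\lambda_l^Tb\ge c$.

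If $\varrho\ge1$, then $F(x)\ge cC_2-C>F_0$ for large $C_2$. If $\varrho\le1$, Taylor's formula for $\tilde f$ and (28) give

$$F(x)\ge F_l+\lambda_l^TJ_l(x-z)+C_3\varrho^2, \tag{29}$$

where $C_3=cC_2-C$ is as large as we please.

- For $l=k+1$, the linear term in (29) vanishes by (24). So $F(x)\ge F_{k+1}+C_3\varrho^2$.
- For $l=k$, the linear term is at least $-C\eta\varrho$ by (20). So $F(x)\ge F_k-C\eta^2/C_3$. This exceeds $F_{k+1}$ for large $C_3$, since $F_k-F_{k+1}\ge\nu\eta^2$ by (21) and (25).

Hence $t_k$ is the unique minimizer of $F(x_k+t's_k)$ on $[0,1]$.

The stepsize $t_k$ is a power of $\nu$, and by (25) it passes (4) for every $\gamma$. Larger trial values occur only for short steps. They have $\varrho\ge(1/\nu-1)t_k|s_k|\ge c\eta$, while $F_k-F_{k+1}\le C\eta^2$. For large $C_3$ they therefore give $F(x)>F_k$ and are rejected. So backtracking also returns $t_k$.

By Lemma 5.3, every admitted rank gives the direction $s_k$, which proves assertion 2. The same lemma bounds $\psi$. Finally, a stage has at least $c/t\ge c\Lambda^2/\epsilon$ points, which proves assertion 3. ■

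**Theorem 6.2** *Let $1\le p\le\infty$, $\nu\in(0,1)$, $n\ge5$ and $m\ge6$. The following holds in the $\ell_p$ norm for both line searches.*

1. *There are a bounded $f$ with bounded Lipschitz Jacobian and a starting point such that every projection method violates (3) for all $\pi<2+2\theta$.*
2. *For each small $\epsilon>0$ there is such a problem, with bounds independent of $\epsilon$, on which every projection method needs at least $c\,\epsilon^{-2-2\theta}$ iterations to reach $\psi<\epsilon$.*
3. *For the threshold rule, both statements hold with $4-2/q$ in place of $2+2\theta$.*

**Proof:** Unused variables and zero residuals can be added, so let $n=5$ and $m=6$. For 1, take $\epsilon_j=1/\bigl((j+j_0)\log^2(j+j_0)\bigr)$ with large $j_0$. Then

$$\sum_k\psi(x_k)^\pi\ge c\sum_j\epsilon_j^{\,\pi-1-2\theta}=\infty .$$

For 2, take $\epsilon_j=\epsilon/c_*$ in the first $\lfloor c_*^2/(2\epsilon)\rfloor$ stages, and halve it in each later stage. Statement 3 follows in the same way from the last sentence of Theorem 6.1. ■

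At the iterates of these examples $F$ is differentiable, and $|\nabla F|\ge\psi$ by convexity. So the lower bounds also hold for the gradient norm.

## 7 Comparison of the methods

Table 1 collects the exponents in (3). The first row is the guarantee of [12]. The other two rows are exact for $n\ge5$, $m\ge6$, and no rank strategy improves on the second.

| Safeguard | $p=1$ | $1<p<2$ | $p=2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|---|---|
| Trust region, Levenberg–Marquardt | 2 | 2 | 2 | 2 | 2 |
| Projection, best rank rule | 4 | $1+2/p$ | 2 | $3-2/p$ | 4 |
| Projection, threshold rule | 4 | 3 | 3 | $4-2/p$ | 4 |

Table 1: Convergence exponents in the $\ell_p$ norm

Among the $\ell_p$ norms, truncation matches the exponent of a trust region only for least squares. Even there, a threshold proportional to $\psi$ loses a full power.

The best exponent tends to 3 as $p\to1$ or $p\to\infty$, but it equals 4 at both ends. The reason is visible in (8). For $1<p<\infty$, the $\ell_p$ norm keeps one of its two moduli of power type 2, whereas $\ell_1$ and $\ell_\infty$ are neither smooth nor strictly convex.

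The examples have unbounded iterates, as do those of [3]. The lower bounds are proved only for leading singular subspaces and for the two line searches of section 2. We have not determined the exact exponents for bounded level sets, for $n<5$ or $m<6$, or for other stepsize rules.
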